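# Synthesis of Feedforward Networks by Averaging Step Functions: A Short Proof of the Supremum Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short constructive proof of the bound of Ciesielski, Sacha, and Cios for the supremum error of a network with one hidden layer of hyperbolic tangent neurons. A one-input network whose neurons share a common slope is exactly an average of translates of a step function. This identity replaces both the splitting into monotone functions and the estimates of individual neurons. All weights are explicit, and the two constants in the bound improve by factors of 2 and 6. The construction is illustrated on a Gaussian.

**Keywords**

Feedforward networks, supremum norm, constructive approximation, step functions, total variation, plane waves.

## I. Introduction

Cybenko [1] and Funahashi [2] showed that one hidden layer of sigmoidal neurons suffices to approximate any continuous function on a compact set. Carroll and Dickinson [3] and Ito [4] used the inverse Radon transform to reduce such problems to one variable.

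In one variable, Gao and Xu [5] obtained uniform error $O(1/N)$ with $N$ neurons for continuous functions of bounded variation. Lewicki and Marino [6] extended their result. Costarelli and Spigler [7] studied networks whose output weights are differences of function values, and their argument has been formally verified [8].

In $n$ variables, Barron [9] obtained uniform error $O(N^{-1/2})$ by random sampling. Mhaskar [10] reached $O(N^{-r/n})$ for functions with $r$ derivatives, and Ritter [11] gave algorithms of order $O(N^{-1/n})$. Both rely on polynomial approximation. Recently Fu and Wang [12] and Bi and Deng [13] derived optimal Sobolev rates by discretizing integrals of plane waves.

Ciesielski, Sacha, and Cios [14] proved a more specific statement, which does not follow from these rates. They considered networks

$$
\mathcal N(x)=c_0+\sum_{i=1}^{N}c_i\tanh(w_i\cdot x+w_{i0}),\qquad x\in\mathbf R^n. \tag{1}
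$$

Given a smooth rapidly decreasing $f$ and a bounded set $B$, their main theorem [14, Theorem 5] constructs a network with $\eta$ neurons in each of $k^{n-1}$ directions such that

$$
\sup_{x\in B}|f(x)-\mathcal N(x)|\le\frac{\alpha}{k}+\frac{\beta}{\eta}. \tag{2}
$$

Here $k$ and $\eta$ are arbitrary positive integers, and $\alpha,\beta$ are explicit constants, recalled in Section III. The purpose of this paper is to give a simpler proof of (2).

The constants in (2) are defined through the plane waves of $f$, so we keep the reduction to plane waves from [3], [14]. The simplification lies in what comes after it. The proof in [14] splits each wave into monotone parts and perturbs them to be strictly monotone. It then tunes a slope for each neuron and separately estimates the neurons to the left of, at, and to the right of the input. The other step-based proofs known to us, such as [7], [8], also separate near neurons from far ones.

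Here no neuron is estimated. We round the wave to a step function and observe that the network is an average of translates of that step function. One triangle inequality then gives the error. We also replace the uniform partition of the sphere, which is assumed in [14], by an ordinary grid of angles. Beyond calculus, the only result used is Fourier inversion.

Several ingredients are old. Step approximation of functions of bounded variation is classical and underlies [5], [6], and our subnetworks have the same general form as those in [7]. That a sigmoid is the mean response of a noisy threshold is folklore. Related passages between steps and sigmoids occur in [4], [15], and convolution is used to construct networks in [16]. The Fourier form of Radon inversion is textbook material [17]. Our contribution is to use the averaging identity as the whole one-dimensional error analysis.

Sections II and III contain the construction, Section IV an example, and Section V some remarks. The proofs are collected in the Appendix. Only the first two are needed for (2).

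## II. Approximation of One-dimensional Functions

Let $g\colon[p,q]\to\mathbf R$ have Lipschitz constant $M$ and total variation $T=T_g[p,q]$, and let $\eta\ge0$ be an integer. A constant function is represented exactly, so assume $T>0$.

### A. Step Transfer Functions

Put $\delta=T/(2\eta+2)$. The function $t\mapsto T_g[p,t]$ is continuous, so there are points

$$
p=u_0<u_1<\dots<u_{2\eta+2}=q
$$

such that $g$ has variation $\delta$ between any two consecutive ones. The even points serve as thresholds and the odd points supply the values:

$$
t_i=u_{2i}\quad(1\le i\le\eta),\qquad y_i=g(u_{2i+1})\quad(0\le i\le\eta).
$$

They define the step function

$$
s(t)=y_0+\sum_{i=1}^{\eta}(y_i-y_{i-1})\,\mathbf 1[t\ge t_i]. \tag{3}
$$

The jumps may have either sign.

### B. Sigmoidal Transfer Functions

Replace every step by a sigmoid with the same slope $\lambda=M/\delta$:

$$
\aleph(t)=y_0+\sum_{i=1}^{\eta}(y_i-y_{i-1})\,\frac{1+\tanh(\lambda(t-t_i))}{2}. \tag{4}
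$$

This is a network of the form (1) with $\eta$ neurons.

**Lemma 1:** The network (4) satisfies

$$
\sup_{t\in[p,q]}|g(t)-\aleph(t)|\le\frac{T_g[p,q]}{\eta+1}.
$$

□

For $n=1$ this already contains (2), in which $\beta$ is then six times the variation of $f$. From now on $n\ge2$.

## III. Approximation of Multi-dimensional Functions

Let $f\colon\mathbf R^n\to\mathbf R$ be infinitely differentiable and rapidly decreasing, in the usual sense of the Schwartz class. (Section V-B treats a weaker decay assumption.) Let $\Phi$ be the unit sphere and $\Omega_n=2\pi^{n/2}/\Gamma(n/2)$ its area.

### A. Plane Waves and Their Directions

With $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, define

$$
b(t,\omega)=\frac{1}{2(2\pi)^n}\int_{-\infty}^{\infty}\hat f(r\omega)\,e^{irt}\,|r|^{n-1}\,dr,\qquad\omega\in\Phi. \tag{5}
$$

Differentiation under the integral shows that $b$ is smooth. The substitution $r\mapsto-r$ shows that $b$ is real and that $b(-t,-\omega)=b(t,\omega)$. Fourier inversion in the coordinates $\xi=r\omega$, which cover every $\xi\ne0$ twice, reads

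$$
f(x)=\int_\Phi b(\omega\cdot x,\omega)\,d\omega
=2\int_{\Phi\cap\{\omega_n\ge0\}} b(\omega\cdot x,\omega)\,d\omega. \tag{6}
$$

The function $b$ is the back-projection data of [14]. Indeed, by Fubini's theorem $r\mapsto\hat f(r\omega)$ is the Fourier transform of the Radon transform of $f$ in direction $\omega$. The multiplier $|r|^{n-1}$ is the inversion filter, which [14] writes out separately for odd and even $n$.

Parameterize the hemisphere in (6) by spherical coordinates:

$$
\omega(\theta)=(\cos\theta_1,\ \sin\theta_1\cos\theta_2,\ \dots,\ \sin\theta_1\cdots\sin\theta_{n-1}),\qquad\theta\in[0,\pi]^{n-1}.
$$

Cut $[0,\pi]^{n-1}$ into $k^{n-1}$ equal cubes. Let $\Phi_l$ be the image of the $l$-th cube, $\omega^{(l)}$ the image of its center, and $\mu_l$ twice the area of $\Phi_l$. These cells cover the hemisphere and overlap only in null sets, so $\sum_l\mu_l=\Omega_n$. Their areas need not be equal.

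### B. The Approximating Network

Let $B\subset\mathbf R^n$ be bounded. Put $b_l(t)=b(t,\omega^{(l)})$, and let $K_l$ be a compact interval containing $\omega^{(l)}\cdot x$ for all $x\in B$. Let $\aleph^{(l)}$ be the network (4) for $b_l$ on $K_l$, and set

$$
\mathcal N(x)=\sum_{l=1}^{k^{n-1}}\mu_l\,\aleph^{(l)}(\omega^{(l)}\cdot x). \tag{7}
$$

**Theorem 2:** For all positive integers $k$ and $\eta$, formula (7) defines a network of the form (1) with $N=\eta k^{n-1}$ neurons, and

$$
\sup_{x\in B}|f(x)-\mathcal N(x)|\le\frac{\alpha}{2k}+\frac{\beta}{6(\eta+1)},
$$

where

$$
\alpha=\frac{2\pi^{\frac{n+2}{2}}\sqrt n}{\Gamma(\frac n2)}\,\sup_{x\in B}\,\max_{\omega\in\Phi}\big|\nabla_\omega[b(\omega\cdot x,\omega)]\big|,
\qquad
\beta=\frac{12\pi^{\frac n2}}{\Gamma(\frac n2)}\,\max_l T_{b_l}[K_l].
$$

In particular, (2) holds. □

The gradient is taken along the sphere. We have written $\alpha$ as it arises in the proof of [14, Theorem 4]. The statements in [14] abbreviate $\omega\cdot x$ to $t$, and Section V-A shows that this $t$ cannot be treated as independent of $\omega$.

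Taking $\eta=k$ gives the rate of [14, Corollary 6].

**Corollary 3:** Every infinitely differentiable $f\colon\mathbf R^n\to\mathbf R$ is approximated on a bounded set $B$ by networks (1) with supremum error $O(N^{-1/n})$. Thus $O(\varepsilon^{-n})$ neurons suffice for accuracy $\varepsilon$. □

## IV. Example

Let $f(x)=e^{-|x|^2/2}$, let $B$ be the closed unit ball, and let $K_l=[-1,1]$.

STEP 1: *Plane waves.* If $G$ is a standard Gaussian vector in $\mathbf R^n$, then (5) gives

$$
\Omega_n\,b(t,\omega)=g(t):=\mathbf E\cos(t|G|),\qquad |g'(t)|\le\mathbf E|G|\le\sqrt n. \tag{8}
$$

Take $n=3$. Then $g(t)=(1-t^2)e^{-t^2/2}$. On $[-1,1]$ it rises from 0 to 1 and falls back to 0, so $T=2$.

STEP 2: *Subnetwork.* Let $\eta=2m$, so that $\delta=1/(2m+1)$, and let $\lambda=\sqrt3/\delta$. Define $\tau_i\in(0,1)$ by $g(\tau_i)=2i\delta$ for $1\le i\le m$. Formula (4) for $g$ becomes

$$
\aleph(t)=\delta+\delta\sum_{i=1}^m\big[\tanh(\lambda(t+\tau_i))-\tanh(\lambda(t-\tau_i))\big].
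$$

STEP 3: *Final network.* A cell with $(j-1)\pi/k\le\theta_1\le j\pi/k$ has

$$
\mu_l=\frac{2\pi}{k}\Big(\cos\frac{(j-1)\pi}{k}-\cos\frac{j\pi}{k}\Big).
$$

The network $\frac1{4\pi}\sum_l\mu_l\aleph(\omega^{(l)}\cdot x)$ has $2mk^2$ neurons. Since $\alpha\le3\pi$ and $\beta=12$, its error on $B$ is at most $\frac{3\pi}{2k}+\frac{2}{2m+1}$.

## V. Remarks

### A. The gradient in the constant α

The expression $\nabla_\omega b(t,\omega)$ in [14] could be read as a partial gradient with $t$ held fixed. Under that reading (2) would be false, whatever network is used.

To see this, take the Gaussian of Section IV with $n=10^4$, $k=1$, and $\eta=n-1$. By (8) we would have $\alpha=0$ and $\beta\le12\sqrt n$, so the promised error would be at most $12\sqrt n/(n-1)<0.13$. But for any network with $n-1$ neurons, some unit vector $v$ is orthogonal to every $w_i$. Then $\mathcal N(v)=\mathcal N(0)$, and the error at $0$ or at $v$ is at least $(1-e^{-1/2})/2>0.19$.

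### B. Assumptions on the functions

Lemma 1 holds for every continuous $g$ of bounded variation once $\lambda$ is large enough. The variation function is still continuous, and the term $\mathbf E|g(t)-g(Y)|$ in the proof tends to zero uniformly as $\lambda\to\infty$, by uniform continuity and bounded convergence. The same argument allows any continuous nondecreasing transfer function with limits $\pm1$.

A footnote in [14] imposes decay on $f$ alone, and not on its derivatives. Then (5) may exist only as a distribution in $t$. Theorem 2 still holds whenever this distribution is a $C^1$ function of $(t,\omega)$, since only (6) needs checking. Convolve $f$ with a smooth, compactly supported radial mollifier. The result is a Schwartz function, whose back-projection data is $b$ convolved in $t$ with the one-dimensional marginal of the mollifier. Apply (6) to it and shrink the mollifier. Both sides converge by continuity.

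### C. Complexity

For fixed $g$, the slope in (4) grows linearly with $\eta$. The largest slope in [14, Theorem 2] grows at least like $\eta\log\eta$, because the tails of the individual neurons have to be made small.

If only a rate is wanted, Lemma 1 can be applied directly to the terms of a Fourier series. This avoids the sphere and gives a better exponent.

**Proposition 4:** Under the assumptions of Corollary 3, the error can be made $O(1/N)$. □

The reduction through Fourier series goes back to [18], [19], and the rate itself also follows from [10]. We include the proposition for the brevity of its proof.

## VI. Conclusions

The bound of Ciesielski, Sacha, and Cios follows from two roundings and one average. The direction of a plane wave is rounded to a grid of angles, and its profile is rounded to a step function. Averaging over translates turns the steps into hyperbolic tangents. The resulting network has the same size as theirs, explicit finite weights, and a smaller guaranteed error.

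## References

[1] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Systems*, vol. 2, pp. 303–314, 1989.

[2] K.-I. Funahashi, "On the approximate realization of continuous mappings by neural networks," *Neural Networks*, vol. 2, pp. 183–192, 1989.

[3] S. M. Carroll and B. W. Dickinson, "Construction of neural nets using the Radon transform," in *Proc. IJCNN*, 1989, vol. I, pp. 607–611.

[4] Y. Ito, "Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory," *Neural Networks*, vol. 4, pp. 385–394, 1991.

[5] B. Gao and Y. Xu, "Univariant approximation by superpositions of a sigmoidal function," *J. Math. Anal. Appl.*, vol. 178, pp. 221–226, 1993.

[6] G. Lewicki and G. Marino, "Approximation by superpositions of a sigmoidal function," *Z. Anal. Anwend.*, vol. 22, pp. 463–470, 2003.

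[7] D. Costarelli and R. Spigler, "Constructive approximation by superposition of sigmoidal functions," *Anal. Theory Appl.*, vol. 29, pp. 169–196, 2013.

[8] D. Bryant, J. Woodcock, and S. Foster, "Formal analysis of the sigmoid function and formal proof of the universal approximation theorem," arXiv:2512.03635, 2025.

[9] A. R. Barron, "Neural net approximation," in *Proc. 7th Yale Workshop on Adaptive and Learning Systems*, 1992, pp. 69–72.

[10] H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," *Neural Computation*, vol. 8, pp. 164–177, 1996.

[11] G. Ritter, "Efficient estimation of neural weights by polynomial approximation," *IEEE Trans. Inform. Theory*, vol. 45, pp. 1541–1550, 1999.

[12] Z. Fu and Y. Wang, "Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks," arXiv:2608.19797, 2026.

[13] R. Bi and W. Deng, "Fully deterministic shallow neural networks with localized activations: Construction and optimal Sobolev approximation," arXiv:2610.09338, 2026.

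[14] K. Ciesielski, J. P. Sacha, and K. J. Cios, "Synthesis of feedforward networks in supremum error bound," *IEEE Trans. Neural Networks*, vol. 11, pp. 1213–1227, 2000. Statement numbers refer to the authors' preprint.

[15] V. Kůrková, P. C. Kainen, and V. Kreinovich, "Estimates of the number of hidden units and variation with respect to half-spaces," *Neural Networks*, vol. 10, pp. 1061–1068, 1997.

[16] N. Hahm and B. I. Hong, "An approximation by neural networks with a fixed weight," *Comput. Math. Appl.*, vol. 47, pp. 1897–1903, 2004.

[17] S. Helgason, *The Radon Transform*, Birkhäuser, 1980.

[18] A. R. Gallant and H. White, "There exists a neural network that does not make avoidable mistakes," in *Proc. IEEE Int. Conf. Neural Networks*, 1988, vol. I, pp. 657–664.

[19] H. N. Mhaskar and C. A. Micchelli, "Dimension-independent bounds on the degree of approximation by neural networks," *IBM J. Res. Develop.*, vol. 38, pp. 277–284, 1994.

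## Appendix

**Proof of Lemma 1:** Extend $g$ to $\mathbf R$ by the constants $g(p)$ and $g(q)$, and put $t_0=-\infty$, $t_{\eta+1}=+\infty$. If $t_i\le t<t_{i+1}$, then $s(t)=g(u_{2i+1})$, and the variation of $g$ between $t$ and $u_{2i+1}$ is at most $\delta$. Hence $|g-s|\le\delta$ on $\mathbf R$.

Let $Z$ be a random variable with $\mathbf P(Z\le z)=(1+\tanh z)/2$. Then $\mathbf E|Z|=\int_0^\infty(1-\tanh z)\,dz=\ln2<1$. Fix $t$ and put $Y=t-Z/\lambda$. Since $\mathbf P(Y\ge t_i)=\big(1+\tanh(\lambda(t-t_i))\big)/2$, comparing (3) with (4) gives

$$
\aleph(t)=\mathbf E\,s(Y).
$$

Therefore

$$
|g(t)-\aleph(t)|\le\mathbf E|g(t)-g(Y)|+\mathbf E|g(Y)-s(Y)|\le\frac M\lambda+\delta=\frac{T}{\eta+1}.
$$

□

**Proof of Theorem 2:** Let $A$ be the supremum of the gradient in the definition of $\alpha$, and let $V=\max_lT_{b_l}[K_l]$. Thus $\alpha=\pi\sqrt n\,\Omega_nA$ and $\beta=6\Omega_nV$.

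Spherical coordinates do not lengthen curves, because

$$
|d\omega|^2=\sum_{j=1}^{n-1}\Big(\prod_{i<j}\sin^2\theta_i\Big)d\theta_j^2\le|d\theta|^2.
$$

So the distance along the sphere from any point of $\Phi_l$ to $\omega^{(l)}$ is at most half the diagonal of a small cube, which is less than $\pi\sqrt n/(2k)$.

For $x\in B$, formulas (6) and (7) give

$$
f(x)-\mathcal N(x)=\sum_l2\int_{\Phi_l}\Big[b(\omega\cdot x,\omega)-\aleph^{(l)}(\omega^{(l)}\cdot x)\Big]\,d\omega.
$$

Compare both terms in the bracket with $b(\omega^{(l)}\cdot x,\omega^{(l)})$. The first differs from it by at most $A\pi\sqrt n/(2k)$, by the mean value inequality. The second differs from it by at most $V/(\eta+1)$, by Lemma 1. Since $\sum_l\mu_l=\Omega_n$,

$$
|f(x)-\mathcal N(x)|\le\Omega_n\Big(\frac{A\pi\sqrt n}{2k}+\frac{V}{\eta+1}\Big)=\frac{\alpha}{2k}+\frac{\beta}{6(\eta+1)}.
$$

□

**Proof of Corollary 3:** Let $|x|\le R$ on $B$. Multiplying $f$ by a smooth cutoff equal to 1 on $B$, we may assume that $f$ has compact support. With $K_l=[-R,R]$ we have

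$$
\beta\le\beta^*:=12R\,\Omega_n\max_{|t|\le R,\ \omega\in\Phi}|\partial_tb(t,\omega)|,
$$

and $\beta^*$ does not depend on $k$. Take $k=\eta=\lfloor N^{1/n}\rfloor\ge N^{1/n}/2$, and give the unused neurons output weight zero. By Theorem 2 the error is at most $(\alpha+\beta^*/3)N^{-1/n}$. □

**Proof of Proposition 4:** Cut $f$ off as above and extend it periodically from a large cube. On $B$ we then have

$$
f(x)=\sum_{m\in\mathbf Z^n}a_m\cos(\nu\,m\cdot x+\varphi_m),
$$

where $\nu>0$ and the amplitudes $a_m\ge0$ decrease faster than any power of $|m|$. The $m$-th term is a plane wave whose profile has variation at most $V_m=2R\nu|m|a_m$ on $[-R,R]$. The sum $S=\sum_m\sqrt{V_m}$ is finite. We may assume $S>0$, since otherwise $f$ is constant on $B$.

Apply Lemma 1 to the $m$-th term with $\eta_m=\lfloor N\sqrt{V_m}/S\rfloor$ neurons. At most $N$ neurons are used in all. Each subnetwork with $\eta_m=0$ is a constant of modulus at most $a_m$, so these constants can be summed into $c_0$. The total error is at most

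$$
\sum_m\frac{V_m}{\eta_m+1}\le\frac SN\sum_m\sqrt{V_m}=\frac{S^2}{N}.
$$

□
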